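\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\Z}{\mathbb{Z}_+}
\newcommand{\Pas}{\mathcal{P}}

\begin{document}

\title{A Short Proof of Indexability for Discounted Caching with Random Walk Popularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the discounted cost content caching problem of Pavamana and Singh. In their model the popularity of a content is a nearest neighbour random walk on the non-negative integers, and its step probabilities depend on the caching action but not on the popularity level. Their main theorem states that the resulting restless bandit is indexable under three assumptions on the probabilities and the costs. We give a short proof that uses none of the three. It applies to all step probabilities, all non-negative content missing costs, every constant non-negative caching cost and every discount factor in $(0,1)$. The proof compares Bellman's equations at two penalties and uses one elementary convexity lemma. The same lemma shows that a threshold policy is optimal when caching favours the growth of popularity and the missing cost is non-decreasing.
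\end{abstract}

\section{Introduction}

A base station that stores popular contents can serve its users without contacting remote servers. Its cache is small, fetching a content has a price, and popularities change over time, so it must repeatedly decide what to keep. Pavamana and Singh~\cite{PS} model this task as a restless multi-armed bandit (RMAB) with switching costs and address it with the Whittle index policy~\cite{Whittle}. This policy is defined when the problem is \emph{indexable}. The essential requirement is that raising the rent for cache space never turns a decision not to cache into a decision to cache.

The main theorem of Pavamana and Singh~\cite[Theorem~2]{PS} asserts indexability under three assumptions: an ordering of the transition probabilities, monotonicity and concavity of the missing cost, and an inequality at the lowest popularity levels. Their argument consists of three inductions along value iteration, which together track concavity and six monotonicity properties. The concavity claim can fail under these assumptions (see Remark~\ref{rem:gap}).

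In this work, we prove the theorem by a shorter route, in the same model and without the three assumptions. We subtract Bellman's equations at two values of the rent. We then show that a violation of monotonicity in the rent would produce a bounded, convex and non-decreasing function of the popularity level. Such a function is constant, and the constant must be zero. The proof needs no information about the shape of the optimal cost function or of the optimal policy.

\subsection{Related Work}

\subsubsection{Content Caching}
The closest work is~\cite{PS}. We take from it the model and the aim of showing that the difference between the costs of the two actions is monotone in the rent. That paper also gives a second sufficient condition for indexability, an upper bound on the discount factor~\cite[Theorem~3]{PS}. It observes indexability numerically in an example beyond this bound, and it proposes altering the missing costs when its third assumption fails. Theorem~\ref{thm:index} below contains both of its indexability theorems and shows that no alteration is needed.

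\subsubsection{Restless Multi-armed Bandit Problems}
Most proofs of indexability first establish that a structured family of policies is optimal; see the survey~\cite{NMsurvey}. Ni\~no-Mora~\cite{NM01} developed another method, in which positivity of the \emph{marginal work} is a key condition, and he also studied restless bandits with switching penalties~\cite{NM05}. The function $z$ in our proof is a finite difference version of the marginal work. Akbarzadeh and Mahajan~\cite{AM} gave sufficient conditions for general arms, which cover small discount factors and arms with controlled restarts.

\subsubsection{Excessive Functions}
For a class of diffusions, Alvarez~\cite{Alvarez} showed that discounted excessive functions are convex on the regions where they are harmonic. Lemma~\ref{lem:convex} is a random walk analogue of this fact, and we prove it directly. The coupled pair of excessive functions in the proof of Lemma~\ref{lem:positive} resembles the pair used by Bismut~\cite{Bismut} for stopping games. No result from these works is needed below.

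\paragraph*{Organisation}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:whittle} states two lemmas and the indexability theorem, which are proved in Appendices~\ref{app:convex}--\ref{app:index}. Section~\ref{sec:threshold} and Appendix~\ref{app:threshold} are a supplement on threshold policies and play no part in the proof of indexability. Section~\ref{sec:conclusion} concludes.

\section{System Model and Caching Problem}
\label{sec:model}

We recall the model of~\cite{PS} and the assumptions made there.

\subsection{System Model}

There are $K$ contents and a cache with room for $M$ of them. Time is slotted. We describe one content and omit its index; its costs and transition probabilities may differ from those of the other contents. Its state is $(a,r)\in\{0,1\}\times\Z$, where $\Z=\{0,1,2,\dots\}$. Here $a$ is its caching status and $r$ its popularity level in the preceding slot. The action $u\in\{0,1\}$ is its status in the current slot, with $1$ meaning cached.

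\subsubsection{Content Popularity}
Write $x^+=\max\{x,0\}$. Under action $u$ the next state is $(u,r')$, where $r'=r+1$ with probability $p^u$, $r'=(r-1)^+$ with probability $q^u$, and $r'=r$ otherwise.\footnote{The current action thus drives the transition, as in the costs, Bellman's equation and the proofs of~\cite{PS}. Display~(5) of~\cite{PS} shows the preceding status instead. We follow its equations (7)--(8), through which its passive sets and indexability are defined.} Here $p^u,q^u\ge0$ and $p^u+q^u\le1$. For $g:\Z\to\mathbb{R}$, define
\begin{align*}
\nabla g(r)&=g(r)-g((r-1)^+),\\
\Delta g(r)&=\nabla g(r+1)-\nabla g(r)=g(r+1)+g((r-1)^+)-2g(r).
\end{align*}
Note that $\nabla g(0)=0$. The transition operators of the popularity are
\begin{equation}\label{eq:T}
T^ug(r)=g(r)+p^u\,\nabla g(r+1)-q^u\,\nabla g(r),\qquad u=0,1.
\end{equation}

\subsubsection{Costs}
An uncached content incurs a \emph{missing cost} $C(r')$, where $C:\Z\to[0,\infty)$. Bringing a content into the cache incurs a \emph{caching cost} $d\ge0$. The expected cost of a slot is therefore
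\[
c(a,r,u)=du(1-a)+(1-u)\,T^0C(r).
\]

The main theorem of~\cite{PS} makes the following assumptions. We do not impose them unless we say so.
\begin{description}
\item[(A1)] $p^1\ge p^0$ and $q^1\le q^0$.
\item[(A2)] $C$ is non-decreasing and concave.
\item[(A3)] $p^0\,\nabla C(3)-(2p^0+q^0-1)\,\nabla C(2)+(p^0+2q^0-1)\,\nabla C(1)\le0$.
\end{description}

\subsection{Optimal Caching Problem}

The base station minimizes the expected total cost of all the contents, discounted by a factor $\beta\in(0,1)$ per slot, while caching at most $M$ contents in each slot. The contents interact only through this constraint. Hence the problem is an RMAB with one arm for each content.

\section{Whittle Index Policy}
\label{sec:whittle}

We first write Bellman's equation for a single content in a convenient form. We then establish indexability and describe the resulting policy.

\subsection{Single Content Caching Problem}

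Replace the capacity constraint by a rent, or \emph{penalty}, $\lambda\in\mathbb{R}$, so that a slot costs $c(a,r,u)+\lambda u$. Let $V_\lambda(a,r)$ be the optimal discounted cost, with the first slot undiscounted. Every slot costs at least $-|\lambda|$, and always caching costs at most $d+|\lambda|/(1-\beta)$ in total. So $V_\lambda$ is bounded, even if $C$ is not. It satisfies Bellman's equation~\cite{Bertsekas}, $V_\lambda(a,r)=\min_uQ_\lambda(a,r,u)$, where
\begin{align*}
Q_\lambda(a,r,0)&=T^0C(r)+\beta T^0V_\lambda(0,r),\\
Q_\lambda(a,r,1)&=\lambda+d(1-a)+\beta T^1V_\lambda(1,r),
\end{align*}
and the operators act on the variable $r$. Define
\[
D_\lambda(r)=Q_\lambda(1,r,1)-Q_\lambda(1,r,0).
\]
Then Bellman's equation reads
\begin{align}
V_\lambda(0,\cdot)&=T^0C+\beta T^0V_\lambda(0,\cdot)+\min\{D_\lambda+d,0\},\label{eq:B0}\\
V_\lambda(1,\cdot)&=\lambda+\beta T^1V_\lambda(1,\cdot)-\max\{D_\lambda,0\}.\label{eq:B1}
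\end{align}
The \emph{passive set}, on which not caching is optimal, is
\begin{equation}\label{eq:P}
\Pas(\lambda)=\{(a,r):Q_\lambda(a,r,0)\le Q_\lambda(a,r,1)\}
=\{(a,r):D_\lambda(r)+d(1-a)\ge0\}.
\end{equation}

\begin{definition}[Indexability~\cite{Whittle}]
A content is indexable if the sets $\Pas(\lambda)$, $\lambda\in\mathbb{R}$, are non-decreasing in $\lambda$, have empty intersection, and cover $\{0,1\}\times\Z$. The caching problem is indexable if all the contents are.
\end{definition}

\subsection{Indexability of the RMAB}

A bounded function $F$ is \emph{excessive} for $T^u$ if $F\ge\beta T^uF$ everywhere, and it is \emph{harmonic at} $r$ if equality holds at $r$. The first part of the following lemma says that an excessive function is convex wherever it is harmonic. The second part is used only in Section~\ref{sec:threshold}.

\begin{lemma}\label{lem:convex}
Let $u\in\{0,1\}$, and let $F:\Z\to\mathbb{R}$ be bounded with $e:=F-\beta T^uF\ge0$ on $\Z$. At every $r$ with $\Delta F(r)<0$,
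\begin{enumerate}
\item $e(r)>0$,
\item $e(r)+\beta p^u\Delta F(r)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

The next lemma concerns the linear system obtained by subtracting \eqref{eq:B0}--\eqref{eq:B1} at two penalties $\lambda<\mu$. The missing cost cancels in this subtraction, and $z$ stands for $D_\mu-D_\lambda$. Products of functions are pointwise.

\begin{lemma}\label{lem:positive}
Let $\kappa>0$, and let $\theta_0,\theta_1:\Z\to[0,1]$ satisfy $\theta_0+\theta_1\le1$. Suppose that bounded functions $F_0,F_1$ satisfy
\begin{equation}\label{eq:system}
F_u=\beta T^uF_u+\theta_uz\quad(u=0,1),\qquad\text{where }\ z=\kappa-\beta T^0F_0-\beta T^1F_1.
\end{equation}
Then $z\ge0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:positive}.
\end{proof}

This gives the main result.

\begin{theorem}\label{thm:index}
Consider the model of Section~\ref{sec:model} with any step probabilities $p^0,q^0,p^1,q^1$, any $C:\Z\to[0,\infty)$, any $d\ge0$ and any $\beta\in(0,1)$. Then $D_\lambda(r)$ is non-decreasing in $\lambda$ for every $r$, and the content caching problem is indexable. In particular, it is indexable under (A1)--(A3).
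\end{theorem}
\begin{proof}
See Appendix~\ref{app:index}.
\end{proof}

\begin{remark}\label{rem:gap}
The argument in~\cite{PS} starts from the claim that, under (A1)--(A3), the value iterates $V^n_\lambda(a,\cdot)$ with $V^0_\lambda=0$ are concave~\cite[Lemma~1]{PS}. However, $T^u$ need not preserve concavity next to the boundary. Take $p^0=p^1=0$, $q^0=q^1=\frac12$, $C(r)=\min\{r,1\}$ and $\lambda=2$. Then (A1)--(A3) hold, $V^1_\lambda(a,\cdot)=T^0C$, and $V^2_\lambda(a,\cdot)=T^0C+\beta T^0T^0C$. At $r=0,1,2$ the latter function equals $0$, $\frac12+\frac\beta4$ and $1+\frac{3\beta}4$. Its second difference at $r=1$ is $\beta/4>0$, so it is not concave. Theorem~\ref{thm:index} shows that the indexability asserted in~\cite{PS} nevertheless holds.
\end{remark}

\subsection{Whittle Index Policy for the RMAB}

Changing the penalty from $\lambda$ to $\mu$ changes the cost of a policy by at most $|\mu-\lambda|/(1-\beta)$. Hence $V_\lambda$ and $D_\lambda$ are continuous in $\lambda$. By Theorem~\ref{thm:index}, the \emph{Whittle index}
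\[
w(a,r)=\min\{\lambda:(a,r)\in\Pas(\lambda)\}
\]
therefore exists and is finite at every state. The Whittle index policy ranks the contents by their current indices and caches those of the first $M$ whose index is positive.

\section{Optimality of a Threshold Policy}
\label{sec:threshold}

The threshold theorem~\cite[Theorem~1]{PS} is also derived from the claim discussed in Remark~\ref{rem:gap}. Lemma~\ref{lem:convex} yields a proof that needs neither concavity of $C$ nor (A3).

\begin{theorem}\label{thm:threshold}
Suppose that (A1) holds and $C$ is non-decreasing. For each $\lambda\in\mathbb{R}$ there are thresholds $r^0\ge r^1$ in $\Z\cup\{-1,\infty\}$ such that $\Pas(\lambda)=\{(a,r):r\le r^a\}$. Thus, in the single content problem, it is optimal to cache in state $(a,r)$ when $r>r^a$ and not to cache otherwise.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

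\begin{remark}
The thresholds in~\cite{PS} are stated to lie in $\Z$, but the two extra values are unavoidable. The passive set is empty for $\lambda<-d$, and it is the whole state space in the example of Remark~\ref{rem:gap}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We showed that the discounted caching problem of~\cite{PS} is indexable for all values of its parameters. The proof rests on the convexity of excessive functions at the points where they are harmonic. Our argument for this property uses nearest neighbour steps whose probabilities do not depend on the level. It would be interesting to find other popularity dynamics with the same property, since Lemma~\ref{lem:positive} would carry over to them unchanged.

\appendix

\section{Proof of Lemma~\ref{lem:convex}}
\label{app:convex}

Suppose $\Delta F(r)<0$, and pick any $m\ne0$ with $\nabla F(r+1)<m<\nabla F(r)$. Moving downhill from $r$, we find a level $s$ such that
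\begin{equation}\label{eq:s}
F(s)<F(r)\qquad\text{and}\qquad\nabla F(s)\le m\le\nabla F(s+1).
\end{equation}
\begin{enumerate}
\item If $m>0$, take the largest $s<r$ with $\nabla F(s)\le m$. It exists because $\nabla F(0)=0$. The slopes $\nabla F(s+1),\dots,\nabla F(r)$ all exceed $m>0$, which gives~\eqref{eq:s}.
\item If $m<0$, take the smallest $s>r$ with $\nabla F(s+1)\ge m$. It exists because $F$ is bounded. The slopes $\nabla F(r+1),\dots,\nabla F(s)$ are all below $m<0$, which gives~\eqref{eq:s}.
\end{enumerate}
Using $e(s)\ge0$, then~\eqref{eq:T}, and then~\eqref{eq:s}, we obtain
\begin{align*}
e(r)&\ge e(r)-e(s)\\
&=(1-\beta)\big(F(r)-F(s)\big)+\beta p^u\big(\nabla F(s+1)-\nabla F(r+1)\big)+\beta q^u\big(\nabla F(r)-\nabla F(s)\big)\\
&>\beta p^u\big(m-\nabla F(r+1)\big)\ \ge\ 0.
\end{align*}
This proves the first part. Letting $m\uparrow\nabla F(r)$ proves the second. \qed

\section{Proof of Lemma~\ref{lem:positive}}
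\label{app:positive}

Alongside~\eqref{eq:system}, consider the truncated system
\begin{equation}\label{eq:truncated}
F_u=\beta T^uF_u+\theta_uz^+\quad(u=0,1),\qquad\text{where }\ z=\kappa-\beta T^0F_0-\beta T^1F_1.
\end{equation}
With $x_u=\beta T^uF_u$, the equations for $F_u$ in \eqref{eq:system} and \eqref{eq:truncated} have right-hand sides
\[
(1-\theta_u)x_u+\theta_u(\kappa-x_{1-u})
\qquad\text{and}\qquad
(1-\theta_u)x_u+\theta_u\max\{x_u,\kappa-x_{1-u}\},
\]
respectively. Both define $\beta$-contractions on bounded pairs $(F_0,F_1)$ in the supremum norm, so each system has exactly one bounded solution. It suffices to show that the solution of~\eqref{eq:truncated} has $z\ge0$, because it is then also the solution of~\eqref{eq:system}.

So let $(F_0,F_1)$ solve~\eqref{eq:truncated}. Each $F_u$ is excessive for $T^u$. Put
\[
g=F_0+F_1-\kappa=(\theta_0+\theta_1)z^+-z\qquad\text{and}\qquad h=g^+.
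\]
Since $\theta_0+\theta_1\le1$, we have $h=(-z)^+$. We claim that $\Delta h(r)\ge0$ for every $r$. If $h(r)=0$, this holds because $h\ge0$. If $h(r)>0$, then $z(r)<0$, so $F_0$ and $F_1$ are both harmonic at $r$. As $h\ge g$ with equality at $r$, the first part of Lemma~\ref{lem:convex} gives
\[
\Delta h(r)\ge\Delta g(r)=\Delta F_0(r)+\Delta F_1(r)\ge0.
\]

Thus $0=\nabla h(0)\le\nabla h(1)\le\cdots$. Since $h$ is bounded, it is constant. If the constant were positive, then $z<0$ everywhere. In that case $F_u=\beta T^uF_u$, so $F_0=F_1=0$ and $z=\kappa>0$, a contradiction. Hence $h=0$, that is, $z\ge0$. \qed

\section{Proof of Theorem~\ref{thm:index}}
\label{app:index}

\noindent
$(a)$ \emph{The passive sets increase with the penalty.}
Let $\lambda<\mu$ and $\kappa=(\mu-\lambda)/(1-\beta)$. Set
\[
F_0=V_\mu(0,\cdot)-V_\lambda(0,\cdot),\qquad
F_1=\kappa-\big(V_\mu(1,\cdot)-V_\lambda(1,\cdot)\big),\qquad
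z=D_\mu-D_\lambda.
\]
The functions $F_0,F_1$ are bounded, and the definition of $D_\lambda$ gives
\[
z=\mu-\lambda+\beta T^1(\kappa-F_1)-\beta T^0F_0=\kappa-\beta T^0F_0-\beta T^1F_1.
\]
Consider the interval with end points $D_\lambda(r)$ and $D_\mu(r)$. Let $\theta_0(r)$ be the fraction of its length that lies below $-d$, and $\theta_1(r)$ the fraction that lies above $0$. Take both to be zero if the interval is a point. Then $\theta_0+\theta_1\le1$ because $d\ge0$, and
\[
\min\{D_\mu+d,0\}-\min\{D_\lambda+d,0\}=\theta_0z,\qquad
\max\{D_\mu,0\}-\max\{D_\lambda,0\}=\theta_1z.
\]
Subtracting \eqref{eq:B0}--\eqref{eq:B1} at $\lambda$ from the same equations at $\mu$ yields
\[
F_0=\beta T^0F_0+\theta_0z,\qquad
\kappa-F_1=\kappa-\beta T^1F_1-\theta_1z.
\]
This is the system~\eqref{eq:system}. By Lemma~\ref{lem:positive}, $D_\mu\ge D_\lambda$, and so $\Pas(\lambda)\subseteq\Pas(\mu)$ by~\eqref{eq:P}.

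\medskip\noindent
$(b)$ \emph{No state is passive if $\lambda<-d$.}
In this case every slot costs at least $\lambda$, and keeping a cached content costs exactly $\lambda$ per slot. So $V_\lambda(0,\cdot)\ge\lambda/(1-\beta)=V_\lambda(1,\cdot)$. Hence $D_\lambda\le\lambda<-d$ and $\Pas(\lambda)=\emptyset$.

\medskip\noindent
$(c)$ \emph{Each state $(a,r)$ is passive for large $\lambda$.}
Fix $n$ with $\beta^n<1-\beta$. Not caching for $n$ slots and caching forever afterwards costs $b+\lambda\beta^n/(1-\beta)$, where $b$ is finite and does not depend on $\lambda$. For large $\lambda$ this gives $V_\lambda(a,r)<\lambda\le Q_\lambda(a,r,1)$, and so $(a,r)\in\Pas(\lambda)$. \qed

\section{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

Let $E=(-D_\lambda)^+$. By~\eqref{eq:P}, the state $(a,r)$ is passive if and only if $E(r)\le d(1-a)$. So it suffices to show that $E$ is non-decreasing. Define the bounded functions
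\[
F=\frac{\lambda}{1-\beta}-V_\lambda(1,\cdot),\qquad
e=F-\beta T^1F,\qquad
G=V_\lambda(0,\cdot)-V_\lambda(1,\cdot).
\]
Bellman's equation gives $e=D_\lambda^+\ge0$ and $G=\min\{D_\lambda+d,0\}-\min\{D_\lambda,0\}=\min\{E,d\}$. From the definition of $D_\lambda$,
\begin{equation}\label{eq:E}
E=e-D_\lambda=e-\lambda+T^0(C+\beta G)+\beta(T^1-T^0)F.
\end{equation}
Also, for any function $g$, \eqref{eq:T} gives
\begin{equation}\label{eq:average}
\nabla(T^0g)(r+1)=p^0\,\nabla g(r+2)+(1-p^0-q^0)\,\nabla g(r+1)+q^0\,\nabla g(r).
\end{equation}
In particular $T^0C$ is non-decreasing, and by~\eqref{eq:E} it differs from $E$ by a bounded function. Hence $\eta=\inf_{r\ge0}\nabla E(r)$ is finite. We have $\eta\le\nabla E(0)=0$, and therefore $\nabla G\ge\eta$.

We claim that $\nabla E(r+1)\ge\beta\eta$ for every $r$. This is clear if $E(r)=0$. If $E(r)>0$, then $e(r)=0$. Taking differences in~\eqref{eq:E} and using \eqref{eq:T} and \eqref{eq:average}, we get
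\[
\nabla E(r+1)\ge\beta\eta+\beta(q^0-q^1)\,\Delta F(r)+\Big[e(r+1)+\beta(p^1-p^0)\,\Delta F(r+1)\Big].
\]
The middle term is non-negative by (A1) and the first part of Lemma~\ref{lem:convex}. The bracket is non-negative by (A1) if $\Delta F(r+1)\ge0$. Otherwise it is at least $e(r+1)+\beta p^1\Delta F(r+1)$, which is non-negative by the second part of Lemma~\ref{lem:convex}. This proves the claim.

Taking the infimum gives $\eta\ge\beta\eta$. Hence $\eta=0$ and $E$ is non-decreasing. \qed

\end{document}
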